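# THE PRICE OF A LENGTH BUDGET FOR LANGUAGE MODEL CONTROL UNDER NESTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained generation steers a language model with a lookahead, the probability under a hidden Markov surrogate that the string can be finished correctly. For deterministic context-free constraints this takes constant time per token if completions may have any length. Under a budget of $n$ tokens, the cost of a string was known only to lie between $\Omega(n)$ and $\tilde O(n^2)$ arithmetic operations. We characterise this cost on a machine of finite precision. Its exponent equals the exponent $\mu$ of $(\max,+)$ convolution of bounded monotone sequences with witness counts. The reductions go in both directions and assume no hardness hypothesis. Since $\mu\le 3/2$, every deterministic context-free constraint can be decoded under a budget in time $\tilde O(n^{3/2})$, to any inverse-polynomial tolerance. Conversely, one bracket language on seven tokens encodes the convolution, even under the uniform surrogate. For LL(1) grammars, such as that of JSON, and surrogates without zero parameters, the obstacle disappears. The lookahead is then nearly log-concave in the budget, and a token costs polylogarithmic time.

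## 1 INTRODUCTION

A language model that writes a document or a program has to respect a grammar, and it has to finish before its tokens run out. Constrained generation meets both demands by reweighting each candidate token by its *lookahead*, the probability of going on to a correct and timely ending. Ctrl-G makes this probability computable by evaluating it under a hidden Markov model, the *surrogate* (Zhang et al., 2024). Anonymous (2027) carry the approach from finite automata to every deterministic context-free language (DCFL). Without a length limit, their *horizonless* decoder spends constant time per token. With a *budget* of $n$ tokens, they store $n$ coefficients for every open level, and a string costs $\tilde O(n^2)$ arithmetic operations. They ask where the true cost lies between $n$ and $n^2$.

Other methods leave the same gap. Exact methods for grammars spend quadratic or cubic time per token (Marzouk & de la Higuera, 2022; Scribner et al., 2026), and CTRL-CFG bounds the lookahead within a window (Maene & Van den Broeck, 2026). Budget masks decide whether a completion fits but do not weigh it (Kato & Tarashima, 2026; Collura et al., 2026). Context-free objects of a given size can be sampled in linear time (Bodini & Durand, 2026), but a decoder must follow a prefix chosen by another model.

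Precision is central to the question. The coefficients range from about $1$ down to $2^{-\Theta(n)}$, and when the budget binds, the decoder needs ratios between the small ones. A fast Fourier transform (FFT) makes errors in proportion to the largest coefficient. Used directly, it needs numbers of $\Theta(n)$ bits, a factor that a count of arithmetic operations hides. The horizonless decoder only adds and multiplies nonnegative numbers, so machine words suffice for it. To compare the two, we charge for every machine word.

| | class | unit of cost | per token |
|---|---|---|---|
| Marzouk & de la Higuera (2022) | unambiguous CFG | arithmetic | $O(n^2)$ |
| Scribner et al. (2026) | DCFL | arithmetic | $O(n^3)$ |
| Anonymous (2027) | DCFL | arithmetic | $\tilde O(n)$ |
| **Theorem 3.4** | **DCFL** | **machine word** | $n^{\mu-1+o(1)}$, and at most $\tilde O(\sqrt n)$ |
| **Theorem 4.1** | **one fixed DCFL** | **machine word** | no exponent below $\mu-1$ |
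| **Theorem 3.7** | **LL(1), positive surrogate** | **machine word** | $\mathrm{polylog}\,n$ |

Table 1: Cost of a budget of $n$ tokens. The first three rows are exact and are listed as in Anonymous (2027). Ours are amortised over the string, at inverse-polynomial tolerance.

We show that a budget is equivalent to a convolution problem. *Monotone convolution* asks for the $(\max,+)$ convolution of two bounded nondecreasing sequences, together with the number of pairs that attain each maximum. Any algorithm for it gives a decoder with the same exponent for every DCFL (Section 3). Any decoder for one particular bracket language gives an algorithm for it (Section 4). The 3SUM and APSP hypotheses have recently been refuted (Alman & Vassilevska Williams, 2026), so it matters that this equivalence rests on no conjecture.

The hard strings are those on which a few extra tokens change the lookahead abruptly and irregularly. This cannot happen for an LL(1) grammar under a surrogate with positive parameters, and there a budget is free up to logarithmic factors (Section 3.1). Dropping either condition brings the convolution back.

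Several of our tools are known. The schedule of Section 3 is a version for stacks of online multiplication (Fischer & Stockmeyer, 1974; van der Hoeven, 2002). Approximating a series through its partial sums comes from counting knapsack solutions (Gawrychowski et al., 2018). Feng & Jin (2025) compute such approximations by counting witnesses in the convolution algorithm of Chi et al. (2022). Section 3.1 uses the stable multiplication of van der Hoeven (2008). The new steps are the reduction from a changing stack, with no loss in the exponent, the converse reduction, and the near log-concavity of the LL(1) lookahead.

## 2 PRELIMINARIES

**The budgeted conditional.** We work in the setting of Anonymous (2027). The surrogate has $h$ hidden states and rational parameters: an initial distribution, masses $p(a,z\to z')$ for emitting a token $a\in\Sigma$, and end masses $p(\mathrm{EOS}\mid z)\ge\varepsilon>0$. We write $p_{\min}$ for the smallest nonzero parameter and $p(w,z\to z')$ for the mass of a word $w$. The forward weight $F_t(z)$ is the probability of emitting $x_{\le t}$ and arriving in $z$.

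For a constraint $\alpha\subseteq\Sigma^*$, a budget $n$ and a symbol $a\in\Sigma\cup\{\mathrm{EOS}\}$, put

$$\boxed{Z_t(a)=\sum_{\substack{w\in\alpha,\ |w|\le n\\ w\cdot\mathrm{EOS}\text{ begins with }x_{\le t}\,a}}p(w\cdot\mathrm{EOS}),\qquad Z_t=\sum_a Z_t(a).}$$

The lookahead of the prefix is $Z_t/\sum_zF_t(z)$, and the conditional law of the next symbol is $Z_t(a)/Z_t$.

**Decoding at finite precision.** In *budgeted decoding with tolerance $\delta$*, the algorithm receives $n$ and then tokens one at a time. The tokens are arbitrary, subject to $Z_t>0$, and may depend on earlier outputs. After every prefix the algorithm returns nonnegative floating-point numbers with

$$\sum_a\big|\tilde Z_t(a)-Z_t(a)\big|\le\delta Z_t. \tag{1}$$

This gives the lookahead to relative error $\delta$. It also suffices for guiding a language model whose next-token probabilities are within a factor $R$ of the surrogate's. Each step then errs by at most $R^2\delta$ in total variation, and the whole string by at most $(n+1)R^2\delta$. Exact zeros are supplied by the budget mask of Anonymous (2027, Cor. 3.3).

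Time is measured on a RAM with words of $O(\log n)$ bits. The constraint and the surrogate are fixed, $\delta=n^{-c}$ for a fixed $c>0$, and $n$ is large. The notation $\tilde O$ hides polylogarithmic factors, and logarithms have base two. Randomised algorithms have bounded error.

**One series per stack symbol.** We use the factorisation over stack levels of Esparza et al. (2006) and Anonymous (2027), in a form that also scores the next symbol. Treat EOS as a symbol of length zero that sends the surrogate to a dead state. For each $z$ and each symbol $a$, add a hidden state $z^a$ that has only those transitions of $z$ that emit $a$.

If $\alpha$ is a DCFL, some deterministic pushdown automaton accepts $\alpha\cdot\mathrm{EOS}$ by empty stack, with $O(n)$ pushes and pops on accepted strings of at most $n$ tokens (Hopcroft & Ullman, 1979). For joint states $u=(z,q)$ and $u'=(z',q')$, let

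$$\mathbf B_\gamma(y)(u,u')=\sum_w p(w,z\to z')\,y^{|w|},$$

summed over the words $w$ that take the automaton from state $q$ with stack $\gamma$ to state $q'$ with an empty stack. Let $\mathbf e$ be the all-ones vector. For a stack $\sigma=\gamma_1\cdots\gamma_d$ with $\gamma_d$ on top, define

$$\mathbf v(\sigma,r)=\sum_{\ell\le r}\,[y^\ell]\ \mathbf B_{\gamma_d}(y)\cdots\mathbf B_{\gamma_1}(y)\,\mathbf e. \tag{2}$$

A completion has one run, and the run splits uniquely at its first visits to depths $d-1,\dots,0$. So if the prefix leads to state $q_t$ and stack $\sigma_t$, then

$$Z_t(a)=\sum_zF_t(z)\ \mathbf v(\sigma_t,n-t)(z^a,q_t). \tag{3}$$

**Monotone convolution.** An instance of size $N$ consists of nondecreasing integer sequences $P_0,\dots,P_N$ and $Q_0,\dots,Q_N$ with values in $[0,N]$. The task is to compute, for $0\le k\le 2N$,

$$C_k=\max_{i+j=k}(P_i+Q_j),\qquad W_k=\#\{(i,j): i+j=k,\ P_i+Q_j=C_k\}.$$

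Let $\mu\ge1$ be the infimum of the $\nu$ for which a randomised algorithm does this in time $O(N^\nu)$. Chan & Lewenstein (2015) first computed the maxima in truly subquadratic time. Chi et al. (2022) compute them in expected time $\tilde O(N^{3/2})$. They state this for minima, which is equivalent after reversing and negating both sequences. Their method also gives the counts.

**Lemma 2.1** (cf. Chi et al., 2022; Feng & Jin, 2025)**.** *Monotone convolution takes randomised time $\tilde O(N^{3/2})$, so $\mu\le3/2$.* (Proof: App. D.)

## 3 THE BUDGETED ALGORITHM

Equation 2 involves up to $O(n)$ matrices, $n$ budgets and $\Theta(n)$ binary orders of magnitude. We show that the next $m$ steps of the decoder need only $\tilde O(m)$ of each. Throughout, $\eta=\delta/n^2$.

**Long segments can be dropped.** Replacing a long segment by the shortest one with the same endpoints keeps a completion within its budget. The long segments together weigh far less than that replacement. Dropping them therefore causes a small *relative* error, however small the lookahead is.

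**Lemma 3.1** (truncation)**.** *There is an integer $L=O(\log n)$, $L\ge1$, such that deleting the terms of degree above $L$ from every $\mathbf B_\gamma$ changes each coordinate of $\mathbf v(\sigma,r)$ by a factor $1-O(n\eta)$, for all $r$ and all stacks of depth $O(n)$.* (Proof: App. A.)

From now on $\mathbf B_\gamma$ and $\mathbf v$ denote the truncated quantities.

**The deep part of the stack changes slowly.** We maintain $\mathbf v(\sigma,r)$ under four *operations*: push, pop, decrease $r$ by one, and change by one an integer $\tau$ that is used below. We start with the empty stack and $r=n$. Let $d_s,r_s,\tau_s$ be the depth, the budget and $\tau$ after $s$ operations, with the initial values for $s<0$.

There is a *tier* for each $m=1,2,4,\dots$. Whenever $s$ is a multiple of $m$, tier $m$ starts a job that computes the *table*

$$\mathbf v(\sigma',r),\qquad r_s-12Lm\le r\le r_s,$$

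where $\sigma'$ consists of the lowest $\max(0,d_s-4m)$ stack symbols. The work is spread over the next $m$ operations. The table is then in service for $m$ further operations. None of these $2m$ operations touches $\sigma'$. If $\sigma'$ is empty, the entries are $\mathbf e$ or $0$, and they are produced on demand without a job.

A job of tier $m$ reads the table of tier $2m$ that is in service, which we call its parent. The parent was started at a time $s'$ with $s-s'<4m$, for a stack $\sigma''$. Since $|d_s-d_{s'}|<4m$, the stack $\sigma'$ extends $\sigma''$ by between $0$ and $8m$ symbols. Let $\Pi(y)=\sum_\ell\Pi_\ell y^\ell$ be the product of their matrices. Then

$$\boxed{\mathbf v(\sigma',r)=\sum_{\ell=0}^{8Lm}\Pi_\ell\ \mathbf v(\sigma'',r-\ell).} \tag{4}$$

Every budget on the right lies in the parent's table, because $12Lm+8Lm+4m\le24Lm$. A query for the current $\mathbf v(\sigma,r)$ applies the same formula to the table of tier 1 and the at most five symbols above it.

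**One product costs a few monotone convolutions.** The sum in equation 4 is dominated by the terms whose binary exponents have nearly the largest sum. The vector $\mathbf v$ is nondecreasing in $r$, and this makes the search for those terms monotone.

**Lemma 3.2** (one product, cf. Feng & Jin, 2025)**.** *Let $f$ and $g$ be nonnegative floating-point sequences of length $N\le\mathrm{poly}(n)$, with $g$ nondecreasing. Suppose the positive running maxima of $f$ lie within a factor $2^R$ of each other, and so do the positive entries of $g$. Then all sums $\sum_{i\le k}f_ig_{k-i}$ with $k<N$ can be computed to relative error $O(\eta)$ by $\mathrm{polylog}\,n$ monotone convolutions of size $\tilde O(N+R)$ and $\tilde O(N+R)$ further time.* (Proof: App. A.)

**Only one band of magnitudes matters.** A table of tier $m$ has $\tilde O(m)$ entries, but they may span a factor $2^{\Theta(n)}$. Lemma 3.2 would then charge even the smallest tier for an instance of size $n$. We therefore let $2^\tau$ record the magnitude of the answer that is currently wanted, and clip each table to a band around it.

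**Lemma 3.3** (clipping)**.** *There is $\Delta=O(\log n)$ with the following property. Suppose that every entry of a table of tier $m$ started at time $s$ is moved to the nearest point of $[2^{\tau_s-\Delta m},2^{\tau_s+\Delta m}]$, and that all arithmetic is exact. Then a query returns every coordinate of $\mathbf v(\sigma,r)$ that is at most $2^\tau$ with additive error at most $\eta2^\tau$.* (Proof: App. A.)

Moving $\tau$ costs operations, and one unlikely token can move it far. However, $Z_t$ never increases and stays above $2^{-O(n)}$. The total movement over a string is therefore $O(n)$.

---

**Algorithm 1** Budgeted decoding. Each hidden state $z$ with $F_t(z)>0$ owns a copy of the tiers, whose value $\tau_z$ satisfies $2^\theta\le F_t(z)2^{\tau_z}\le2^{\theta+2}$. Initially $\theta=0$.

*Offline*

1. Compute every $\mathbf B_\gamma$ up to degree $L$.

*Online, per token*

2. Query each copy and form $\tilde Z_t(a)$ by equation 3.
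3. While $\sum_a\tilde Z_t(a)<2^\theta/4$, decrease $\theta$ and every $\tau_z$ by one and repeat line 2.
4. Output $\tilde Z_t(\cdot)$, read the next token and update $F_t$.
5. Give each hidden state a clone of the copy of its heaviest predecessor, and adjust its $\tau$.
6. In each copy, apply the automaton's pushes and pops and decrease $r$.

---

**Theorem 3.4** (cost of decoding)**.** *Suppose monotone convolution takes time $\tilde O(N^\nu)$, with $\nu\ge1$. Then for every DCFL, every surrogate and every tolerance $\delta=n^{-c}$, Algorithm 1 performs budgeted decoding in time $\tilde O(nD^{\nu-1})$, where $D=O(n)$ is the largest stack depth. It uses randomness only inside the convolutions and fails with probability at most $\delta$. In particular, budgeted decoding takes time $\tilde O(n\sqrt D)\le\tilde O(n^{3/2})$.* (Proof: App. A.)

### 3.1 The same schedule for LL(1) grammars

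Call a surrogate *positive* if every $p(a,z\to z')$ is positive. For an LL(1) grammar, the stack of the predictive parser is a list of grammar symbols, and a completion chooses a word for each of them independently. Two completions can therefore exchange their tails at any level. Under a positive surrogate, the exchange changes their joint weight by a bounded factor. A short and a long completion can thus be turned into two of intermediate length, as in the usual proofs of log-concavity for lattice paths.

**The lookahead is nearly log-concave in the budget.** Fix a prefix whose stack has depth $d=O(n)$. Let $S_j$ be the total weight of its completions of at most $j$ tokens in which every stack symbol yields at most $L$ tokens.

**Lemma 3.5** (near concavity)**.** *For an LL(1) grammar and a positive surrogate, and every $r\le n$ with $S_r>0$, there is $y>0$ such that*

$$\sum_{j=0}^{n+Ld}S_j\,y^{j-r}\le2^{O(\log^2n)}S_r.$$

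(Proof: App. B.)

So after a suitable geometric rescaling, the wanted coefficient is within $O(\log^2 n)$ bits of the largest one. The algorithm need not know that rescaling, because a product can be made accurate for all rescalings at once. Write $\|f\|_y=\sum_i|f_i|y^i$.

**Lemma 3.6** (stable product, cf. van der Hoeven, 2008; Bringmann & Cassis, 2023)**.** *Let $f,g$ be polynomials of degree below $N\le\mathrm{poly}(n)$ with nonnegative floating-point coefficients of $O(b+\log n)$ bits. In time $N\cdot\mathrm{poly}(b,\log n)$ one can compute a polynomial $\tilde h$ with nonnegative coefficients such that $\|\tilde h-fg\|_y\le O(N^22^{-b})\,f(y)g(y)$ for every $y>0$.* (Proof: App. B.)

**Theorem 3.7** (LL(1) grammars)**.** *For every LL(1) grammar, every positive surrogate and every tolerance $n^{-c}$, budgeted decoding takes deterministic time $\tilde O(n)$.* (Proof: App. B.)

## 4 THE MATCHING LOWER BOUND

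A deterministic pushdown automaton can carry a state from one level to the next, which prevents the exchange of tails. A few states are enough to encode any monotone convolution.

**A language in which a completion chooses cut points.** There are seven tokens: the opening brackets `X`, `Y`, `#`, the closing brackets `)`, `]`, `}`, and a dot. The *uniform surrogate* has one state and gives each token, and EOS, probability $1/8$.

A string of the language $\alpha_0$ consists of opening brackets, then one or more dots, then a closing phase. Read from the top, the stack must have the form $\#w_1\#w_2\#w_3\#$, with each $w_i$ a word in `X` and `Y`. It is closed as follows.

1. The top `#` is closed by `]`, which enables $w_1$ and $w_2$, or by `}`, which enables $w_3$.
2. In each enabled word, some prefix is *active*. An active `Y` is closed by `]` or by `}`. An active `X` is closed by a dot followed by `]`.
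3. Every other symbol is closed by `)`.

The first `)` in a word ends its active prefix, so a finite control can check these rules deterministically. Each token's type fixes its stack action. Hence $\alpha_0$ is accepted by a deterministic nested-word automaton, the basic model of Anonymous (2027).

**Spare tokens buy weight.** Compared with closing a symbol by `)`, an active `Y` doubles the total weight. An active `X` divides it by 8 and spends one more token. For a strictly increasing sequence $P$ of positive integers and an integer $M$, put

$$w(P)=\mathtt Y^{MP_0}\ \mathtt X\,\mathtt Y^{M(P_1-P_0)+3}\ \cdots\ \mathtt X\,\mathtt Y^{M(P_N-P_{N-1})+3}.$$

The longest prefix with $i$ symbols `X` spends $i$ spare tokens and gains a factor $2^{MP_i}$. If $w_1=w(P)$, $w_2=w(Q)$ and there are $k$ spare tokens, the best choice of cut points gains $2^{MC_k}$. Each dot before the closing phase lowers $k$ by one, so a single string visits every $k$. The third word supplies a reference, and the choice between `]` and `}` compares $C_k$ with it.

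**Theorem 4.1** (hardness)**.** *Consider $\alpha_0$ under the uniform surrogate, and let $\nu\ge1$.*

*(i) Suppose an algorithm can, in total time $\tilde O(n^\nu)$, output after every prefix a symbol whose law is within total variation $1/10$ of $Z_t(\cdot)/Z_t$. Then the maxima $C_k$ of a monotone convolution can be computed in time $\tilde O(N^\nu)$.*

*(ii) Suppose budgeted decoding with tolerance $n^{-3}$ takes time $\tilde O(n^\nu)$. Then monotone convolution, including the counts $W_k$, takes time $\tilde O(N^\nu)$.*

*Both statements hold even if the decoder receives all tokens in advance. Both also hold for a fixed LL(1) language under a fixed surrogate that is not positive.* (Proof: App. C.)

Theorems 3.4 and 4.1 together give the main result.

**Corollary 4.2** (the price of a budget)**.** *Fix $c\ge3$. The infimum of the $\nu$ such that every DCFL, under every surrogate, can be decoded with budget $n$ and tolerance $n^{-c}$ in time $O(n^\nu)$ is exactly $\mu$.*

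## 5 CONCLUSION

At finite precision, the exponent of budgeted decoding is the exponent $\mu$ of monotone convolution, which is at most $3/2$. A budget costs $n^{o(1)}$ per token for all deterministic context-free constraints if and only if $\mu=1$. For LL(1) grammars under positive surrogates it costs polylogarithmic time per token, whatever the value of $\mu$.

Two things are not settled here. We prove an equivalence and no unconditional superlinear lower bound, so $\mu=1$ is not excluded. Also, our bounds are asymptotic for a fixed constraint and surrogate, and the truncation length $L$ grows like $1/\varepsilon$. They give a gain only for budgets well above $1/\varepsilon$. Whether the dependence on $1/\varepsilon$ can be made logarithmic is open.

## A PROOFS FOR SECTION 3

Call two nonnegative series *$\lambda$-close* if their corresponding partial sums agree within a factor $e^\lambda$. Sums of $\lambda$-close series are $\lambda$-close. Under products the parameters $\lambda$ add, because a partial sum of $fg$ is a combination of partial sums of $f$ with the coefficients of $g$.

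**Proof of Lemma 3.1.** From any hidden state, the words of exactly $\ell$ tokens, with or without a final EOS, have total mass at most $2(1-\varepsilon)^\ell$. So the coefficients of degree above $L$ in an entry of $\mathbf B_\gamma$ sum to at most $2(1-\varepsilon)^L/\varepsilon$.

Let $c_0>0$ be the smallest of the lowest-order nonzero coefficients of the finitely many nonzero entries. Choose $L=O(\log n)$ so that the tail bound is at most $c_0\eta$. Truncation keeps the lowest-order term of every nonzero entry, and every positive partial sum is at least $c_0$. Each entry is thus $O(\eta)$-close to its truncation. The product in equation 2 is therefore $O(n\eta)$-close to the truncated product. □

Each entry of $\mathbf B_\gamma$ is the weight, graded by length, of a fixed unambiguous context-free language. The usual inside recursion over lengths computes its first $L+1$ coefficients exactly in time $\mathrm{poly}(L)$.

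The rows of $\mathbf B_\gamma(1)$ sum to at most $2/\varepsilon$. Hence there is a constant integer $K\ge1$ such that every product $\Pi$ of at most $m$ of these matrices satisfies

$$\text{lowest-order coefficient of each nonzero entry}\ \ge2^{-Km},\qquad\text{row sums of }\Pi(1)\ \le2^{Km}. \tag{5}$$

**Proof of Lemma 3.2.** After discarding leading zeros and shifting indices, we may assume $f_0,g_0>0$. Put

$$P_i=\Big\lceil\log\max_{i'\le i}f_{i'}\Big\rceil,\qquad Q_j=\lceil\log g_j\rceil,$$

and write $f_i=\varphi_i2^{P_i}$ and $g_j=\psi_j2^{Q_j}$ with $\varphi_i,\psi_j\in[0,1]$. Both exponent sequences are nondecreasing with range $O(R+1)$. To obtain an instance of monotone convolution, subtract their first values and pad them on the right with their last values. Padding does not affect the outputs at the original indices. One call gives every $C_k$.

Let $h_k$ be the wanted sum, and let $i$ attain $C_k$. Some $i'\le i$ has $f_{i'}\ge2^{P_i-1}$, and $g_{k-i'}\ge g_{k-i}\ge2^{Q_{k-i}-1}$. Hence $h_k\ge2^{C_k-2}$.

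Let $M=\lceil\log(8N/\eta)\rceil$. Round each $\varphi_i$ and $\psi_j$ down to a multiple of $2^{-M}$, and drop the pairs with $P_i+Q_j\le C_k-M$. This changes $h_k$ by at most $2N2^{C_k-M}\le\eta h_k$.

Fix a binary digit position for $\varphi$, one for $\psi$, and residues $\rho,\rho'$ modulo $M$. Let $I$ contain the $i$ with $P_i\equiv\rho$ whose chosen digit is 1, and define $J$ from $Q$, $\rho'$ and $\psi$ in the same way. For each $k$, exactly one integer $E_k\in(C_k-M,C_k]$ is congruent to $\rho+\rho'$. It suffices to count the pairs in $I\times J$ with $i+j=k$ and $P_i+Q_j=E_k$. The rounded sum is a combination of these $O(M^4)$ counts with known powers of two.

Set $P'=P+M\mathbf 1_I$ and $Q'=Q+M\mathbf 1_J$. The pairs to be counted now score $E_k+2M>C_k+M$. All other pairs with $i+j=k$ score at most $C_k+M$. So the count is the witness count of the new instance if its maximum exceeds $C_k+M$, and is zero otherwise. Finally, add $Mi$ to $P'_i$ and $Mj$ to $Q'_j$. This restores monotonicity, shifts all pairs with $i+j=k$ equally, and leaves a range of $O(R+MN)$. □

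**Proof of Lemma 3.3.** Take $\Delta=12K+\lceil\log(1/\eta)\rceil$. We claim that in a table of tier $m$ started with value $\tau$, each stored number $\hat v$ and its true value $v$ satisfy

$$\min(v,2^{\tau+\Delta m})\le\hat v\le v+2^{\tau-\Delta m}. \tag{6}$$

Clipping preserves both inequalities, so it is enough to check them before clipping. They are immediate for the empty stack. Otherwise assume them for the parent, whose value $\tau'$ satisfies $|\tau-\tau'|\le4m$.

By equation 5, the right side of equation 4 exceeds its true value by at most $2^{8Km}2^{\tau'-2\Delta m}\le2^{\tau-\Delta m}$. This is the upper bound.

For the lower bound, suppose first that every true parent value that enters the sum with a nonzero coefficient is at most $2^{\tau'+2\Delta m}$. Then none of them is underestimated, and the sum is at least $v$. Otherwise some such value is larger. True values are nondecreasing in the budget, so the value that multiplies the lowest-order coefficient of the same entry of $\Pi$ is larger too. That term alone contributes at least $2^{-8Km}2^{\tau'+2\Delta m}\ge2^{\tau+\Delta m}$. This proves equation 6.

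A query uses at most five matrices, and a table of tier 1 whose $\tau$ differs from the current one by at most 1. The same argument puts its result between $\min(v,2^\tau)$ and $v+\eta2^\tau$. □

**Proof of Theorem 3.4.** All floating-point numbers have $O(\log n)$ bits, enough for a sum of polynomially many nonnegative terms to have relative error at most $\eta$.

*One job.* Compute $\Pi$ by a balanced tree of matrix products. To multiply two entries, apply Lemma 3.2 to the coefficients of the first and the partial sums of the second. This gives the partial sums of their product. Add these over the inner index of the matrix product. Replace the result by its running maxima, which does not increase the relative error because the exact sequence is nondecreasing. Then take differences, rounded to relative error $\eta$.

Each node of the tree adds $O(\eta)$ to the closeness parameter, so the computed $\Pi$ is $O(m\eta)$-close to the exact one. By equation 5, a node with $m'$ leaves uses Lemma 3.2 with $N,R=\tilde O(m')$.

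Next apply Lemma 3.2 to the entries of $\Pi$ and the parent's table, take running maxima and clip. The parent is clipped, so again $N,R=\tilde O(m)$. The tables of Lemma 3.3 are nonnegative and nondecreasing in the budget. By summation by parts, equation 4 applied to them is a nonnegative combination of partial sums of $\Pi$. Clipping never increases the factor between two numbers. So the job adds $O(m\eta)$ to the relative error against those tables.

The job takes time $\tilde O(m^\nu)$. Only tiers with $4m<D$ run jobs. Each operation and each query therefore takes worst-case time $\tilde O(D^{\nu-1})$. The errors of all tiers sum to $O(n\eta)$. With Lemmas 3.1 and 3.3, a query returns each untruncated coordinate that is at most $2^\tau$ with additive error $O(\delta/n)\,2^\tau$.

*The scale.* The forward recursion computes $F_t$ to relative error $O(n\eta)$, with exact zeros. We maintain $Z_t\le2^\theta$. This holds initially, and a new token preserves it because $Z_{t+1}=Z_t(x_{t+1})\le Z_t$.

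Each coordinate $v$ that equation 3 requests from the copy of $z$ has $F_t(z)v\le Z_t$, hence $v\le2^{\tau_z}$. So line 2 has total error $O(\delta/n)2^\theta\le\delta2^\theta/8$. If the test of line 3 succeeds, then $Z_t<2^{\theta-1}$ and the invariant survives. If it fails, then $Z_t\ge2^\theta/8$ and equation 1 holds. Since $Z_t\ge p_{\min}^{n+2}$, line 3 decreases $\theta$ only $O(n)$ times over the whole string.

*The copies.* If $F_{t+1}(z')>0$, the heaviest predecessor of $z'$ is the $z$ that maximises the computed value of $F_t(z)\,p(x_{t+1},z\to z')$. Then $F_{t+1}(z')$ is within a constant factor of $F_t(z)$, so line 5 moves $\tau$ by $O(1)$. Keep the memory of each copy in a binary trie that is updated by copying paths. A clone then takes constant time and a memory access takes $O(\log n)$ time. The bound per operation is a worst-case bound, so it holds for clones too. There are at most $h$ copies at a time and $O(n)$ operations in total, which gives the stated running time.

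*Randomness.* Repeat each convolution $O(\log n)$ times with fresh randomness and take the majority. Then all calls are correct with probability at least $1-\delta$, however the tokens are chosen. □

## B LL(1) GRAMMARS: PROOF OF THEOREM 3.7

**The chain for a predictive parser.** Assume the grammar has no useless symbols. Its predictive parser makes $O(n)$ moves on an accepted string of at most $n$ tokens, and the grammar is unambiguous (Aho & Ullman, 1972). The moves up to the matching of token $t$ depend only on $x_{\le t}$. Let the stack then be $\gamma_1\cdots\gamma_d$, and let $\mathcal L(\gamma)$ be the set of words derived from $\gamma$. The completions are exactly the words of $\mathcal L(\gamma_d)\cdots\mathcal L(\gamma_1)$, and each has one factorisation.

Equations 2 and 3 therefore hold without an automaton state, with

$$\mathbf B_\gamma(y)(z,z')=\sum_{w\in\mathcal L(\gamma)}p(w,z\to z')\,y^{|w|}$$

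and with $\mathbf e$ the vector of end masses. The proof of Lemma 3.1 is unchanged. Below, every completion has factors of length at most $L$.

**Proof of Lemma 3.5.** Let $\pi(w)=\sum_zF_t(z)\,p(w\cdot\mathrm{EOS}\mid z)$ be the weight of a completion $w$. Put

$$\phi(u)=\sum_{z,z'}F_t(z)\,p(u,z\to z'),\qquad\chi(v)=\max_zp(v\cdot\mathrm{EOS}\mid z).$$

By positivity, changing the hidden state from which $v\cdot\mathrm{EOS}$ starts changes its probability by a factor at most $1/p_{\min}$. So for all words $u,v$,

$$p_{\min}\,\phi(u)\chi(v)\le\pi(uv)\le\phi(u)\chi(v). \tag{7}$$

*One more token gains a factor $O(n)$.* Suppose $S_j>0$. A completion of length $j+1$ is not a shortest one, so one of its factors is not a shortest word of its symbol. Replace that factor by a fixed shortest word $w_0$. The result has length at most $j$.

For fixed surrounding words $u$ and $v$, we have $\sum_w\phi(uw)\le\phi(u)/\varepsilon$ and $\phi(uw_0)\ge p_{\min}^{|w_0|}\phi(u)$. Equation 7 then gives $\sum_w\pi(uwv)=O(\pi(uw_0v))$. Summing over the $d$ positions and the other factors,

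$$S_{j+1}\le(1+O(d))\,S_j. \tag{8}$$

*Exchanging tails.* Let $j_1<r<j_2$ with $S_{j_1}>0$, and put $r'=j_1+j_2-r$. Take completions $w$ and $w'$ of lengths at most $j_1$ and $j_2$. For $0\le i\le d$, let $w^{(i)}$ take its first $i$ factors from $w'$ and the others from $w$. Let $\bar w^{(i)}$ make the opposite choices.

Since $w^{(0)}=w$, there is a largest $i$ with $|w^{(i)}|\le r$. If $i<d$, then $|w^{(i)}|>r-L$, so $|\bar w^{(i)}|\le r'+L$. If $i=d$, then $\bar w^{(i)}=w$ satisfies the same bound. For fixed $i$ the exchange is injective, and equation 7 gives $\pi(w)\pi(w')\le p_{\min}^{-2}\pi(w^{(i)})\pi(\bar w^{(i)})$. With equation 8,

$$S_{j_1}S_{j_2}\le(d+1)\,p_{\min}^{-2}\,S_rS_{r'+L}\le2^{E}S_rS_{r'},\qquad E=O(L\log n). \tag{9}$$

*A supporting line.* Take the upper concave envelope of the points $(j,\log S_j)$ with $j\le n+Ld$ and $S_j>0$. We claim that some line $\Lambda$ lies above all these points and has $\Lambda(r)\le\log S_r+E$.

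If $r$ is a vertex, any supporting line at $r$ works. Otherwise let $\Lambda$ pass through the neighbouring vertices $j_1<r<j_2$. Then $\Lambda(r)+\Lambda(r')=\log(S_{j_1}S_{j_2})$ and $\log S_{r'}\le\Lambda(r')$, so equation 9 gives the claim.

Let $\xi$ be the slope of $\Lambda$ and take $y=2^{-\xi}$. Every term $S_jy^{j-r}$ is at most $2^{\Lambda(r)}\le2^ES_r$, and there are $\tilde O(n)$ terms. □

**Proof of Lemma 3.6.** Assume $f,g\ne0$. Let $\hat f$ be the upper concave envelope of the points $(i,\lceil\log f_i\rceil)$ with $f_i>0$, and define $\hat g$ likewise. The function $H(k)=\max_{i+j=k}(\hat f(i)+\hat g(j))$ is concave and is found by merging the edges of the two envelopes. The product $fg$ vanishes outside its domain. For every $y>0$,

$$2^{H(k)}y^k\le4f(y)g(y), \tag{10}$$

because $\hat f(i)+i\log y$ is largest at a vertex, where it is at most $1+\log f(y)$.

For the slope $\xi$ of an edge of $H$, or $\xi=0$ if there is no edge, put

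$$A_\xi=\max_i(\hat f(i)-\xi i),\qquad A'_\xi=\max_j(\hat g(j)-\xi j),\qquad G_\xi(k)=A_\xi+A'_\xi+\xi k-H(k).$$

The function $G_\xi$ is convex and nonnegative, and it vanishes on that edge. So the integer intervals $K_\xi=\{k:G_\xi(k)\le b\}$ cover the domain of $H$. Find them by binary search and choose a minimal subcover. Every point lies in at most two chosen intervals, so their total length is $O(N)$.

For a chosen $\xi$, rescale the coefficients to $f_i2^{-\xi i-A_\xi}$ and $g_j2^{-\xi j-A'_\xi}$, which lie in $[0,1]$. Keep only the indices in the intervals

$$I=\{i:\hat f(i)-\xi i\ge A_\xi-2b\},\qquad J=\{j:\hat g(j)-\xi j\ge A'_\xi-2b\}.$$

All other rescaled coefficients are below $2^{-2b}$. For $i\in I$ and $j\in J$ we have $G_\xi(i+j)\le4b$. By convexity, $G_\xi$ exceeds $4b$ at distance $4|K_\xi|$ or more from an integer zero. Hence $|I|+|J|=O(|K_\xi|)$.

Approximate the kept coefficients by multiples of $2^{-2b}$, and multiply the two polynomials exactly by fast integer arithmetic. For $k\in K_\xi$, undo the scaling by the factor $2^{A_\xi+A'_\xi+\xi k}\le2^{H(k)+b}$. The error in coefficient $k$ is $O(N2^{-b})2^{H(k)}$. Summing over $k$ with equation 10 proves the bound. The running time is $\sum_\xi|K_\xi|\cdot\mathrm{poly}(b,\log n)$. □

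**Proof of Theorem 3.7.** Run one copy of the tiers, without $\tau$ or clipping, and store only nonnegative budgets. View each table as a polynomial. Compute all products, in the tree for $\Pi$ and in equation 4, by Lemma 3.6 with $b=\Theta(\log^2n)$. A job of tier $m$ takes time $\tilde O(m)$, so the string takes time $\tilde O(n)$.

For the error, put

$$\mathbf V_\sigma(y)=\mathbf B_{\gamma_d}(y)\cdots\mathbf B_{\gamma_1}(y)\,\mathbf e\,(1+y+\dots+y^n).$$

Its coefficient of $y^j$ equals $\mathbf v(\sigma,j)$ for $j\le n$ and is at most $\mathbf v(\sigma,j)$ for $j>n$.

Say that a computed matrix has error $\lambda$ if $\|\tilde\Pi-\Pi\|_y\le\lambda\Pi(y)$ entrywise for all $y>0$. Say that a computed table for $\sigma$ has error $\lambda$ if its difference from the exact table has norm at most $\lambda\mathbf V_\sigma(y)$ coordinatewise for all $y>0$.

The norm is submultiplicative and does not grow when coefficients are discarded. Moreover $\mathbf V_{\sigma'}=\Pi\mathbf V_{\sigma''}$. So a product of objects with errors $\lambda_1$ and $\lambda_2$ has an error $\lambda$ with

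$$1+\lambda\le(1+\lambda_1)(1+\lambda_2)(1+\mathrm{poly}(n)2^{-b}).$$

A query is the root of a tree of $O(n)$ such products, so its error is $\mathrm{poly}(n)2^{-b}$.

Sum over $z$ and $a$ in equation 3, with $r=n-t$. For every $y>0$, the total error against the truncated values is at most

$$\mathrm{poly}(n)\,2^{-b}\sum_{j=0}^{n+Ld}S_jy^{j-r}.$$

Choose $y$ by Lemma 3.5, and take the constant in $b$ large enough. The error is then at most $\delta S_r/2\le\delta Z_t/2$. Truncation and the rounding of $F_t$ add $O(\delta/n)Z_t$, which proves equation 1. □

## C HARDNESS: PROOF OF THEOREM 4.1

**One run of the decoder.** Let $P_0,\dots,P_N$, $Q_0,\dots,Q_N$ and $U_0,\dots,U_{2N}$ be strictly increasing sequences of positive integers of size $O(N)$. Let $C_k$ and $W_k$ be the maxima and counts of $P$ and $Q$. Assume $N$ is large and take $M=4\lceil\log N\rceil$.

Push the stack that reads $\#\,w(P)\,\#\,w(Q)\,\#\,w(U)\,\#$ from the top. It has $d=O(N\log N)$ symbols. Set $n=2d+2N+1$ and feed the decoder $2N+1$ dots. After these dots the remaining budget is $d+k$, for $k=2N,\dots,0$ in turn. The shortest completion has $d$ tokens, so $Z_t>0$ throughout.

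Consider the step with $k$ spare tokens. Measure weights in units of the weight of one completion of $d$ tokens. Let $T_k$ and $R_k$ be the weights of the completions that begin with `]` and with `}`.

The active prefixes of $w(P)$ with exactly $i$ symbols `X` contribute a factor $2^{MP_i}(1+\tfrac12+\tfrac14+\cdots)$. The sum has more than $M$ terms, so the factor is $2^{MP_i+1}(1-O(N^{-4}))$. The weight $T_k$ sums the products of these factors for $P$ and $Q$ over $i+j\le k$. Both sequences are strictly increasing, so exactly $W_k$ of these pairs reach $C_k$. The other $O(N^2)$ pairs fall short by at least one. The same reasoning applies to $w(U)$. Hence

$$T_k=4W_k\,2^{MC_k}\big(1\pm O(N^{-2})\big),\qquad R_k=2\cdot2^{MU_k}\big(1\pm O(N^{-2})\big). \tag{11}$$

The only other viable symbol is a dot. Its weight is $\sum_{j=1}^k8^{-j}(T_{k-j}+R_{k-j})\le(T_k+R_k)/7$.

**Sampling gives the maxima.** If $C_k>U_k$, equation 11 shows that `]` has conditional probability at least $7/8-o(1)$. If $C_k<U_k$, the same holds for `}`. A sampler with error $1/10$ returns the indicated token with probability at least $3/4$. Taking majorities over $O(\log N)$ independent runs decides all $2N+1$ comparisons with high probability.

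Now take an arbitrary instance $P,Q$ and a nondecreasing sequence $U$ of nonnegative integer thresholds of size $O(N)$. Apply the test to

$$2(P_i+i+1),\qquad2(Q_j+j+1),\qquad2(U_k+k+2)+1.$$

These sequences are strictly increasing, and parity excludes ties. The outcome tells for every $k$ whether $C_k>U_k$.

Compute recursively the maxima $C'$ of $\lfloor P/2\rfloor$ and $\lfloor Q/2\rfloor$. They are nondecreasing, and $C_k-2C'_k\in\{0,1,2\}$. The tests with $U=2C'$ and $U=2C'+1$ therefore determine $C$. The recursion has depth $O(\log N)$, so it uses $O(\log^2N)$ runs with $n=O(N\log N)$. This proves (i).

**Probabilities give the counts.** A decoder with tolerance $n^{-3}$ also decides the comparisons, so it gives $C$. Run it on $P_i+i+1$, $Q_j+j+1$ and $U_k=C_k+k+2$. The counts are unchanged and the maxima now equal $U_k$. By equation 11,

$$T_k/R_k=2W_k\big(1\pm O(N^{-2})\big).$$

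Both closing tokens have conditional probability $\Omega(1/N)$, so equation 1 gives this ratio to relative error $O(N^{-2})$. Since $W_k\le N+1$, rounding recovers $W_k$. This proves (ii). In every run, all tokens were fixed in advance.

**The finite control can be moved into the surrogate.** Label each closing token with the opening bracket that it closes. Take as the constraint all correctly bracketed strings, with dots allowed anywhere. This language is LL(1).

Let the hidden state of the surrogate be the finite control for $\alpha_0$, which can now read the popped symbol from the token. No state allows more than six tokens. Give each allowed token, and EOS, probability $1/8$. Put the remaining mass on a new token that the constraint forbids. The prefixes used above keep the same completions, up to the labels, with the same weights. So (i) and (ii) hold for this pair too. □

## D COUNTING WITNESSES: PROOF OF LEMMA 2.1

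Compute the maxima $C_k$ by the algorithm of Chi et al. (2022). The counting step follows their use of a random modulus. Choose a uniformly random prime $\kappa\in[\sqrt N,2\sqrt N]$ and multiply

$$\sum_iy^i\zeta^{P_i\bmod\kappa}\qquad\text{and}\qquad\sum_jy^j\zeta^{Q_j\bmod\kappa}.$$

This takes time $\tilde O(N^{3/2})$. For every $k$ it gives the number of $i$ for which $\kappa$ divides $\mathrm{diff}(i)=P_i+Q_{k-i}-C_k$. It remains to subtract the $i$ for which $\mathrm{diff}(i)$ is a nonzero multiple of $\kappa$.

Fix $k$. The key $i+P_i-Q_{k-i}$ is strictly increasing in $i$ and lies in a range of $O(N)$ integers. Form the tree of dyadic intervals of keys. The indices whose keys lie in an interval of width $2^\ell$ are consecutive and can be found by binary search. Their values of $\mathrm{diff}$ lie within $2^\ell$ of the value at the first of them.

Descend from the root. Expand an interval only if it contains an index and this range of values contains a nonzero multiple of $\kappa$. Every index to be subtracted is reached at a leaf, where it is checked directly.

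A nonzero integer of size $O(N)$ has $O(1)$ prime factors that are at least $\sqrt N$, and there are $\Omega(\sqrt N/\log N)$ choices of $\kappa$. So an interval of width $2^\ell$ is expanded with probability $O(2^\ell\log N/\sqrt N)$. There are $O(N/2^\ell)$ intervals of that width. The expected work is therefore $\tilde O(\sqrt N)$ for each $k$ and $\tilde O(N^{3/2})$ in total. Stopping after a constant multiple of this bound gives a bounded-error algorithm with that worst-case running time. □
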